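\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[A short proof by ranking perturbed scenarios]{Guarantees for Data-Driven Symbolic Abstractions: A Short Proof by Ranking Perturbed Scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short, self-contained proof of Lavaei's confidence guarantee for \emph{alternating pseudo-bisimulation functions} computed from independent samples of an unknown control system. The guarantee assumes Lipschitz constraints and a lower bound on the sampling probability of balls. We keep the original sample size, test and confidence. As in the scenario theory behind the original proof, the optimizer is either unique or selected by a fixed strictly convex rule; an example shows that the guarantee is false for arbitrary selections. We add a small random number to each sampled constraint, so that at most $c$ of them can tie, where $c$ is the number of unknowns. The $c$-th largest value then yields the same confidence bound as an ordinary order statistic. The proof needs no Helly theorem, support constraints or nondegeneracy assumption. We also prove the accompanying small-gain theorem for networks, with explicit weights.
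\end{abstract}

\maketitle

\section{Introduction}

A symbolic abstraction is a finite model on which a controller can be designed and then carried back to a continuous system \cite{Tab}. This transfer is justified by a function that bounds the distance between the trajectories of the two systems. For a network, such a function can be assembled from \emph{alternating pseudo-bisimulation functions} (APBF) of the subsystems \cite{SZ}.

Lavaei \cite{Lav} computes APBF without a model, by imposing their defining inequalities at random samples. The main theorem \cite[Theorem 5.1]{Lav} states that, if the sampled inequalities hold with enough margin, then the computed function is an APBF with a prescribed confidence. A second result \cite[Theorem 6.1]{Lav} passes from subsystems to networks.

The proof in \cite{Lav} invokes a theorem of Mohajerin Esfahani, Sutter and Lygeros \cite[Theorem 4.3]{MSL}, which rests on the binomial bound of Campi and Garatti \cite{CG}. Most of the work lies in that bound. Its proof limits the number of support constraints by Helly's theorem \cite{CC}, solves a moment problem for fully supported programs, reduces other programs to these through auxiliary ``ball solutions'', and removes degeneracy by perturbation.

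Shorter arguments cover parts of the statement. Wang and Jungers \cite{WJ} compare the optimal \emph{values} of the robust and sampled programs directly. This shows that some APBF exists, but does not certify the computed one (see Section~\ref{sec:case}). Calafiore \cite{Cal10}, \cite[Corollary 4.6]{Cal26a} obtains the binomial bound for \emph{nondegenerate} programs, in which a unique minimal set of samples determines the solution. Nondegeneracy is not assumed in \cite{Lav}, and without it a bound on the size of the determining sets does not by itself give the corresponding binomial bound \cite{Cal26b}. The latter paper also reports an extension of \cite{CG}, by Zhang and Yang, to feasible sets with empty interior. We know that work only through this report.

The contribution of this note is a direct proof that treats all these programs at once. We add a random scalar to each sampled constraint and rank the samples by their values at the optimizer. Since an affine image of $\R^c$ has no volume in $\R^{c+1}$, the $c$ highest samples contain all the active ones. This one observation replaces Helly's theorem, the analysis of support sets, and the reduction to fully supported programs. Beyond elementary convexity and probability, we use only Fatou's lemma and the Weierstrass approximation theorem. The optimizer is assumed unique or selected by a fixed strictly convex rule. This convention is unstated in \cite{Lav} but belongs to the setting of \cite{MSL}, and Section~\ref{sec:case} shows that it cannot simply be dropped. For networks, a formula for the small-gain weights replaces the existence result that \cite{Lav} takes from \cite{Ruf}.

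Several ingredients are borrowed. The ideas of singling out exactly $c$ samples, identifying a law by its moments, and perturbing before passing to a limit go back to \cite{CG}. Our moment computation follows the form given in \cite[Theorem 4.1]{Cal26a}. Perturbing right-hand sides is a classical remedy for degeneracy in linear programming \cite{Cha}, and our vanishing penalty is Tikhonov regularization. The passage from violation probabilities to worst-case bounds comes from \cite{KT,MSL}, and the composition by a weighted maximum from \cite{SZ,Lav}.

\section{Control Systems and Their Abstractions}

\subsection{Notation}
We write $\|\cdot\|$ for the infinity norm, $[x_1;\dots;x_N]$ for a stacked vector, and $[N]=\{1,\dots,N\}$. The symbol $\PP$ denotes the law of one sample, and $\Pr$ and $\EE$ refer to all the random variables in use. The given sets and maps are Borel.

\subsection{Discrete-Time Nonlinear Control Systems}
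A \emph{discrete-time nonlinear control system} (dt-NCS) is a tuple $\Xi=(X,U,D,f)$. It has compact state and disturbance sets $X\subseteq\R^n$ and $D\subseteq\R^p$, a finite input set $U$, and an unknown map $f:X\times U\times D\to X$. Its state obeys $x(k+1)=f(x(k),\nu(k),d(k))$.

The \emph{interconnection} $\mathcal I(\Xi_1,\dots,\Xi_{\mathcal M})$ has state $x=[x_1;\dots;x_{\mathcal M}]$ and input $\nu=[\nu_1;\dots;\nu_{\mathcal M}]$. Its transition map $f(x,\nu)$ has components $f_i(x_i,\nu_i,d_i)$, where $d_i=(x_j)_{j\ne i}$ is required to lie in $D_i$.

\subsection{Symbolic Abstractions}
Fix finite sets $\hat X\subseteq X$ and $\hat D\subseteq D$, and a quantizer $\mathcal P:X\to\hat X$. The \emph{symbolic abstraction} of $\Xi$ is $\hat\Xi=(\hat X,U,\hat D,\hat f)$, where $\hat f=\mathcal P\circ f$. Abstractions are interconnected by the same rule as above.

\section{Alternating (Pseudo-)Bisimulation Functions}

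We recall two definitions from \cite{SZ,Lav}, one for subsystems and one for networks.

\begin{definition}
A function $\mathcal S:X\times\hat X\to[0,\infty)$ is an APBF between $\hat\Xi$ and $\Xi$, written $\hat\Xi\cong_{\mathcal S}\Xi$, if there are $\gamma>0$, $\mu\in(0,1)$ and $\eta,\theta\ge0$ such that, for all $x,\hat x,\nu,d,\hat d$,
\begin{align}
\gamma\|x-\hat x\|^2&\le\mathcal S(x,\hat x),\label{eq:A1}\\
\mathcal S\big(f(x,\nu,d),\hat f(\hat x,\nu,\hat d)\big)&\le\max\big\{\mu\mathcal S(x,\hat x),\,\eta\|d-\hat d\|^2,\,\theta\big\}.\label{eq:A2}
\end{align}
\end{definition}

\begin{definition}
A function $\mathcal V$ is an \emph{alternating bisimulation function} (ABF) between an interconnection and its abstraction if there are $\gamma>0$, $\mu\in(0,1)$ and $\theta\ge0$ such that, for all $x,\hat x,\nu$,
\[
\gamma\|x-\hat x\|^2\le\mathcal V(x,\hat x),\qquad
\mathcal V\big(f(x,\nu),\hat f(\hat x,\nu)\big)\le\max\{\mu\mathcal V(x,\hat x),\theta\}.
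\]
\end{definition}

\section{APBF from Data}

Following \cite{Lav}, fix basis functions $g_1,\dots,g_z$ and rates $\tilde\mu_1,\dots,\tilde\mu_l\in(0,1)$. The candidates are $\mathcal S(\varphi,x,\hat x)=\sum_j\varphi_jg_j(x,\hat x)$. For $G=[\gamma;\tilde\eta;\tilde\theta;\varphi]$ and $t\in[l]$, put
\begin{align*}
\mathcal H_1&=\gamma\|x-\hat x\|^2-\mathcal S(\varphi,x,\hat x),\\
\mathcal H_{2_t}&=\mathcal S\big(\varphi,f(x,\nu,d),\hat f(\hat x,\nu,\hat d)\big)-\tilde\mu_t\mathcal S(\varphi,x,\hat x)-\tilde\eta\|d-\hat d\|^2-\tilde\theta .
\end{align*}
For $w=(x,d)\in X\times D$, let
\[
h_t(G,w)=\max_{\hat x,\nu,\hat d}\,\max\{\mathcal H_1,\mathcal H_{2_t}\}.
\]
This is a maximum of finitely many affine functions of $G$.

Let $K$ be a nonempty closed convex set of vectors $G$ with $\gamma,\tilde\eta,\tilde\theta\ge0$. Draw $w_1,\dots,w_Q$ independently from a law $\PP$ on $X\times D$. The robust and scenario optimization programs are
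\begin{align*}
\text{ROP}:&\quad\min_{t\in[l],\,G\in K,\,\xi\in\R}\ \xi\quad\text{s.t.}\quad h_t(G,w)\le\xi\quad\forall w\in X\times D,\\
\text{SOP}:&\quad\min_{t\in[l],\,G\in K,\,\xi\in\R}\ \xi\quad\text{s.t.}\quad h_t(G,w_i)\le\xi\quad\forall i\in[Q].
\end{align*}
Their values are $\xi_R^*$ and $\xi_Q^*$. We denote by $c$ the number of unknowns in $[G;\xi]$, so that $K\subseteq\R^{c-1}$.

\begin{assumption}\label{as:tie}
A strictly convex function $\tau:\R^{c-1}\to\R$ is fixed before sampling. If $K$ is unbounded, then $\tau(G)/\|G\|\to\infty$ as $\|G\|\to\infty$ in $K$. Whenever $\max_ih_t(\cdot,w_i)$ has minimizers in $K$, let $G_t^*$ be the one with least $\tau$. The solution $G^*$ returned for the SOP is $G_{t^*}^*$, for some optimal index $t^*$.
\end{assumption}

A unique optimizer meets this assumption automatically, with $\tau(G)=G^\top G$. For compact $K$, it is the selection rule of \cite[Section 3.3]{MSL}.

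\begin{remark}
We allow $K$ to impose only the sign constraints displayed in \cite{Lav}. In practice it also contains a normalization, since otherwise the value of the SOP is $0$ or $-\infty$ by homogeneity. The strict constraint $\gamma>0$ of \cite{Lav} is covered as well. For fixed $t$, a solution selected over $K\cap\{\gamma>0\}$ is also the one selected over $K$, because its midpoint with a better point would be better and would have $\gamma>0$.
\end{remark}

\begin{remark}\label{rem:max}
If $G\in K$, $\gamma>0$ and $\sup_wh_t(G,w)\le0$, then $\mathcal S$ is an APBF. Indeed, $\mathcal H_1\le0$ gives \eqref{eq:A1} and $\mathcal S\ge0$. For any $\psi\in(0,1)$ and $\lambda>0$, put $a=\psi(1-\tilde\mu_t)$ and take the constants of \cite{Lav}:
\begin{equation}\label{eq:const}
\mu=\tilde\mu_t+a<1,\qquad\eta=(1+\lambda)\tilde\eta/a,\qquad\theta=(1+1/\lambda)\tilde\theta/a.
\end{equation}
Let $A$ be the right side of \eqref{eq:A2}. Since $\mathcal H_{2_t}\le0$, the left side is at most
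\[
\Big(\frac{\tilde\mu_t}{\mu}+\frac a{1+\lambda}+\frac{a\lambda}{1+\lambda}\Big)A\le\frac{\tilde\mu_t+a}{\mu}A=A.
\]
\end{remark}

\section{Confidence Guarantee for the Constructed APBF}

We now state and prove \cite[Theorem 5.1]{Lav}. Let $\varkappa$ satisfy $\PP(\mathbb B_r(w))\ge\varkappa(r)$ for every open ball $\mathbb B_r(w)$ of $X\times D$. Balls and Lipschitz constants refer to the same norm, which is arbitrary. Write
\[
\Phi(\varepsilon)=\sum_{i=0}^{c-1}\binom Qi\varepsilon^i(1-\varepsilon)^{Q-i}.
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:tie} hold. Let $\beta,\varepsilon_1,\dots,\varepsilon_l\in[0,1]$ and $Q$ satisfy $\sum_t\Phi(\varepsilon_t)\le\beta$, and let $\varkappa^{-1}(\varepsilon_t)$ be a radius at which $\varkappa$ equals $\varepsilon_t$. Then the following holds with probability at least $1-\beta$.

Suppose that the SOP has a solution $G^*$ with $\gamma^*>0$. Suppose also that, at $G^*$ and for all $\hat x,\nu,\hat d$, the functions $\mathcal H_1$ and $\mathcal H_{2_t}$ are Lipschitz in $(x,d)$ with constants $\mathscr L_1$ and $\mathscr L_{2_t}$. Put $\mathscr L_{\mathcal H_t}=\max\{\mathscr L_1,\mathscr L_{2_t}\}$. If
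\begin{equation}\label{eq:test}
\xi_Q^*+\max_t\mathscr L_{\mathcal H_t}\varkappa^{-1}(\varepsilon_t)\le0,
\end{equation}
then $\mathcal S(\varphi^*,\cdot,\cdot)$ is an APBF between $\hat\Xi$ and $\Xi$, with $\gamma^*$ and the constants \eqref{eq:const} evaluated at $G^*$ and $t^*$.
\end{theorem}

The test \eqref{eq:test} depends on the data, so $\beta$ bounds the probability of passing it with a function that is not an APBF. If the hypotheses on $G^*$ and the test hold almost surely, the conclusion reads $\Pr\{\hat\Xi\cong_{\mathcal S}\Xi\}\ge1-\beta$.

\begin{proof}
When $G_t^*$ exists, define its violation probability
\[
v_t=\PP\Big\{w:\ h_t(G_t^*,w)>\max_{i\le Q}h_t(G_t^*,w_i)\Big\}.
\]
By Lemma~\ref{lem:rank} below and a union bound, with probability at least $1-\beta$ we have $v_t<\varepsilon_t$ whenever $G_t^*$ exists. On this event, take $t=t^*$ and $r=\varkappa^{-1}(\varepsilon_t)$. Every ball $\mathbb B_r(w)$ has probability at least $\varepsilon_t>v_t$, so it contains a point $w'$ with $h_t(G^*,w')\le\xi_Q^*$. Since $h_t(G^*,\cdot)$ is $\mathscr L_{\mathcal H_t}$-Lipschitz,
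\begin{equation}\label{eq:sup}
\sup_wh_t(G^*,w)\le\xi_Q^*+\mathscr L_{\mathcal H_t}r.
\end{equation}
The right side is nonpositive by \eqref{eq:test}, and Remark~\ref{rem:max} applies.
\end{proof}

It remains to bound $v_t$. The next lemma is the bound of \cite{CG} for the present programs, and we prove it from first principles.

\begin{lemma}\label{lem:rank}
Under Assumption~\ref{as:tie}, for every $t\in[l]$ and $\varepsilon\in[0,1]$,
\[
\Pr\{G_t^*\text{ exists and }v_t\ge\varepsilon\}\le\Phi(\varepsilon).
\]
\end{lemma}

\begin{proof}
Drop the index $t$. We may assume $Q\ge c$ and $\varepsilon>0$, since otherwise $\Phi(\varepsilon)=1$.

\smallskip
\emph{Step 1: Perturbation.} Extend the sample to an infinite i.i.d.\ sequence $(w_i)$. Independently, draw i.i.d.\ uniform variables $u_i$ on $[0,1]$. Fix $\delta>0$ and define scores and optimizers by
\[
y_i(G)=h(G,w_i)+\delta^2u_i,\qquad
G_N=\operatorname*{arg\,min}_{G\in K}\Big\{\max_{i\le N}y_i(G)+\delta\tau(G)\Big\}.
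\]
The objective is continuous, strictly convex and coercive on $K$, so $G_N$ exists and is unique.

Almost surely, \emph{there is no $G$ at which $c+1$ scores are equal}. To see this, fix the $w_i$ and any $c+1$ indices. If their scores all equal $\xi$ at $G$, then $\delta^2u_i=\xi-h(G,w_i)$ for these indices. The vector of these $u_i$ therefore lies in the image of one of finitely many affine maps $\R^c\to\R^{c+1}$ of $(G,\xi)$. These images have volume zero.

\smallskip
\emph{Step 2: Ranking.} Let $T$ be the $c$-th largest of $y_1(G_Q),\dots,y_Q(G_Q)$, and put
\[
\rho=\Pr\big\{y_{Q+1}(G_Q)<T\ \big|\ (w_i,u_i)_{i\le Q}\big\}.
\]
As $u_{Q+1}$ has no atoms, writing $\le$ here gives the same $\rho$.

Let $m\ge1$ and $N=Q+m$. Call the first $Q$ samples old and the next $m$ new. Let $I$ consist of the indices of the $c$ largest of $y_1(G_N),\dots,y_N(G_N)$, with ties decided by the larger $u_i$. We claim that, almost surely,
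\begin{equation}\label{eq:sandwich}
\max_{Q<i\le N}y_i(G_Q)<T\quad\Longrightarrow\quad I\subseteq[Q]\quad\Longrightarrow\quad\max_{Q<i\le N}y_i(G_Q)\le T.
\end{equation}
Under the first condition, all new scores are strictly below the largest old score at the point $G_Q$. Under the second, the same is true at the point $G_N$, since otherwise $c+1$ scores would be equal. In either case the objectives defining $G_Q$ and $G_N$ agree near that point. A local minimum of a convex function is global, so $G_N=G_Q$. Both implications now follow from the definitions of $T$ and $I$.

The two outer events in \eqref{eq:sandwich} have probability $\EE\rho^m$. By symmetry, $I$ is uniform among the $c$-element subsets of $[N]$. Hence
\[
\EE\rho^m=\binom Qc\Big/\binom{Q+m}c .
\]
Let $R$ be the $c$-th largest of $u_1,\dots,u_Q$. Then $\EE R^m$ is the probability that the $c$ largest of $u_1,\dots,u_{Q+m}$ are all old, which is the same ratio. By the Weierstrass theorem, moments determine a law on $[0,1]$. Thus $\rho$ has the law of $R$, and for $s\in[0,1]$,
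\begin{equation}\label{eq:law}
\Pr\{1-\rho>s\}=\Pr\{\text{fewer than $c$ of }u_1,\dots,u_Q\text{ lie in }[1-s,1]\}=\Phi(s).
\end{equation}

\smallskip
\emph{Step 3: Passage to the limit.} Write $G^\delta,T^\delta,\rho^\delta$ for $G_Q,T,\rho$, and let $\delta\to0$ along a fixed sequence. Put $F(G)=\max_{i\le Q}h(G,w_i)$, and suppose that $G^*$ exists. By the optimality of $G^\delta$,
\begin{equation}\label{eq:tik}
F(G^\delta)+\delta\tau(G^\delta)\le F(G^*)+\delta\tau(G^*)+\delta^2 .
\end{equation}
Since $F(G^\delta)\ge F(G^*)$, this gives $\tau(G^\delta)\le\tau(G^*)+\delta$. So the points $G^\delta$ are bounded, and each limit point $G$ satisfies $F(G)\le F(G^*)$ and $\tau(G)\le\tau(G^*)$. Therefore $G^\delta\to G^*$.

We have $T^\delta\le F(G^\delta)+\delta^2$, and this bound tends to $F(G^*)$. Thus any $w$ with $h(G^*,w)>F(G^*)$ satisfies $h(G^\delta,w)>T^\delta$ for all small $\delta$. As $u_{Q+1}\ge0$, Fatou's lemma gives $v\le\liminf(1-\rho^\delta)$. For $0\le s<\varepsilon$, Fatou's lemma and \eqref{eq:law} then give
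\[
\Pr\{G^*\text{ exists and }v\ge\varepsilon\}\le\liminf\Pr\{1-\rho^\delta>s\}=\Phi(s).
\]
Letting $s\uparrow\varepsilon$ finishes the proof.
\end{proof}

\begin{remark}
The events in Lemma~\ref{lem:rank} are measurable. The unique minimizer $G^\delta$ depends continuously on the finitely many affine coefficients of the scores. Inequality \eqref{eq:tik} holds with any point of $K$ in place of $G^*$, so a limit of $G^\delta$ minimizes $F$. Hence $G^*$ exists exactly when $G^\delta$ converges, and it is then the limit.
\end{remark}

\begin{remark}
The Lipschitz constants are needed only at $G^*$, so they may be computed after solving the SOP. Inequality \eqref{eq:sup} does not use the test. It gives $0\le\xi_R^*-\xi_Q^*\le\max_t\mathscr L_{\mathcal H_t}\varkappa^{-1}(\varepsilon_t)$, which is the estimate that \cite{Lav} quotes from \cite{MSL}.
\end{remark}

\section{Compositional Construction of ABF with Explicit Weights}

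We turn to \cite[Theorem 6.1]{Lav}. Consider $\mathcal M$ subsystems with candidate functions $\mathcal S_i$ and constants $\gamma_i,\mu_i,\eta_i,\theta_i$. The small-gain hypothesis of \cite{Lav} is the following.

\begin{assumption}\label{as:gain}
The gains $\mu_{ii}=\mu_i$ and $\mu_{ij}=\eta_i/\gamma_j$, for $i\ne j$, are positive. They satisfy $\mu_{i_1i_2}\mu_{i_2i_3}\cdots\mu_{i_qi_1}<1$ for every cycle of length $q\le\mathcal M$.
\end{assumption}

\begin{theorem}
Under Assumption~\ref{as:gain}, the weights $\kappa_i=\sqrt{\gamma_i\eta_i}$ satisfy
\begin{equation}\label{eq:weights}
\mu:=\max_{i,j}\mu_{ij}\kappa_j/\kappa_i<1.
\end{equation}
If each $\mathcal S_i$ is an APBF with the given constants, then for any positive weights satisfying \eqref{eq:weights},
\[
\mathcal V(x,\hat x)=\max_i\mathcal S_i(x_i,\hat x_i)/\kappa_i
\]
is an ABF between $\mathcal I(\hat\Xi_1,\dots,\hat\Xi_{\mathcal M})$ and $\mathcal I(\Xi_1,\dots,\Xi_{\mathcal M})$. If each $\mathcal S_i$ is certified by Theorem~\ref{thm:main} with confidence $1-\beta_i$, then $\mathcal V$ is an ABF with confidence $1-\sum_i\beta_i$, in the same sense.
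\end{theorem}

\begin{proof}
For the stated weights, $\mu_{ij}\kappa_j/\kappa_i=\sqrt{\mu_{ij}\mu_{ji}}<1$ for all $i,j$. In particular, only cycles of length one and two are needed.

Now take any weights satisfying \eqref{eq:weights}, and write $\mathcal V=\mathcal V(x,\hat x)$. For every $j$,
\[
\gamma_j\|x_j-\hat x_j\|^2\le\mathcal S_j(x_j,\hat x_j)\le\kappa_j\mathcal V.
\]
This gives the first ABF inequality with $\gamma=\min_j\gamma_j/\kappa_j$. Since $\|d_i-\hat d_i\|=\max_{j\ne i}\|x_j-\hat x_j\|$, inserting the same bounds into \eqref{eq:A2} gives
\[
\mathcal S_i\big(f_i(x_i,\nu_i,d_i),\hat f_i(\hat x_i,\nu_i,\hat d_i)\big)
\le\max\Big\{\max_j\mu_{ij}\kappa_j\mathcal V,\ \theta_i\Big\}
\le\kappa_i\max\{\mu\mathcal V,\theta\},
\]
where $\theta=\max_j\theta_j/\kappa_j$. This is the second ABF inequality. Finally, the union of the exceptional events from Theorem~\ref{thm:main} has probability at most $\sum_i\beta_i$.
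\end{proof}

\section{Case Study: An Arbitrarily Chosen Optimizer}\label{sec:case}

We show that Theorem~\ref{thm:main} fails if $G^*$ may be any optimizer, even for compact $K$ and Lipschitz constants that are uniform over $K$.

Let $X=[0,1]$, let $U$ and $D$ be singletons, and sample uniformly, with $\varkappa(r)=\min\{r,1\}$. Divide $X$ into $J\ge2$ equal cells with centres $\hat x_0,\dots,\hat x_{J-1}$. Take $f\equiv\hat f\equiv\hat x_0$, $l=1$, $\tilde\mu_1=1/3$ and $\varepsilon_1=r=1/(4J)$. Define
\begin{align*}
\mathcal S(\varphi,x,\hat x_0)&=|x-\hat x_0|^2+r,\\
\mathcal S(\varphi,x,\hat x_k)&=|x-\hat x_k|^2+|x-\hat x_k|-r+(k^2-2k\varphi_1+\varphi_2),\qquad k\ge1.
\end{align*}
The terms free of $\varphi_1,\varphi_2$ form a third basis function, so $c=7$. Let $K$ fix $\varphi_3=\gamma=\tilde\theta=1$ and $\tilde\eta=0$, and let $(\varphi_1,\varphi_2)$ range over the convex hull of the points $(j,j^2)$, $0\le j<J$. The last bracket equals $(k-j)^2$ at $(j,j^2)$, so it is nonnegative on $K$.

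Throughout $K$, the function $\mathcal S$ is at least $-r$ and is $3$-Lipschitz in $x$. Both constraint functions are $1$-Lipschitz, and $\mathcal H_{2_1}\le4r/3-1\le-r$. Also $\mathcal H_1=-r$ at $\hat x_0$, while the choice $(\varphi_1,\varphi_2)=(0,0)$ makes $\mathcal H_1\le-r$ everywhere. Hence $\xi_Q^*=\xi_R^*=-r$, and the test \eqref{eq:test} always passes.

Suppose that a cell $k\ge1$ contains no sample. Every sample is then at distance at least $2r$ from $\hat x_k$, so $(\varphi_1,\varphi_2)=(k,k^2)$ is also optimal for the SOP. For this optimizer, $\mathcal S(\varphi,\hat x_k,\hat x_k)=-r<0$, so $\mathcal S$ is not an APBF.

Fix $\beta\in(0,1)$, and let $Q$ be the least sample size with $\Phi(r)\le\beta$. The Poisson limit of the binomial law gives $Q=O(J)$ as $J\to\infty$. The number of empty cells $k\ge1$ therefore has mean $(J-1)(1-1/J)^Q\to\infty$. Its variance is at most its mean, because $(1-2/J)^Q\le(1-1/J)^{2Q}$. By Chebyshev's inequality, with probability tending to one, some optimizer passes the test without yielding an APBF. Since $\xi_R^*=\xi_Q^*$ here, a comparison of optimal values alone cannot certify the computed function.

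\section{Conclusion}

We proved the data-driven APBF guarantee of \cite{Lav}, with its original sample size and confidence, for an optimizer that is unique or selected by a fixed strictly convex rule. The argument consists of a dimension count, a comparison with uniform order statistics, and a limit. The network result follows with the weights $\sqrt{\gamma_i\eta_i}$, and a scalar example shows why the optimizer cannot be chosen arbitrarily.

\end{document}
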